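# Second-order landing on the Stiefel manifold with the optimal order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order landing method of Xiong, Gao, and Absil uses one gradient and one Hessian per iteration, needs no retraction, and converges quadratically to nondegenerate minimizers on the Stiefel manifold. We raise the order, allow nonisolated solutions, and prove that the new orders are optimal. With one gradient per Hessian and a smoother objective, we obtain order $\sqrt6$ per Hessian. With $q\ge2$ gradients per Hessian and only a Lipschitz Hessian, we obtain order $(q+2+\sqrt{q^2+4q-4})/2$, which exceeds the Shamanskii and King–Werner orders. Both results assume a local error bound in place of nondegeneracy, and every update is a tangent step plus one Newton–Schulz step. Conversely, no deterministic method guarantees a higher order, even for polynomial objectives, as long as the number of evaluations is below about half the dimension.

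## 1. Introduction

We study the local solution of

$$
\min\ f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(p,n):=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\tag{1.1}
$$

where $f$ is smooth. Principal component analysis (PCA), independent component analysis, and electronic structure calculations all lead to such problems. We ask how much accuracy a retraction-free method can extract from a given number of gradients and Hessians.

### 1.1. Related work and motivation

Landing methods [1, 2] replace the retraction by an additive correction toward the manifold. Xiong, Gao, and Absil [21] combined a Newton–Schulz correction with a modified Newton equation. Their main theorem states that this second-order landing (SOL) method converges quadratically near a nondegenerate minimizer when $\nabla^2f$ is Lipschitz. Other recent infeasible methods are also locally quadratic [7, 9]. Higher-order Riemannian methods [10] use retractions and higher derivatives.

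Nondegeneracy fails for objectives with continuous symmetries, including the PCA experiment in [21]. A local error bound is the usual substitute [15]. Under it, the Levenberg–Marquardt method is quadratic [22]. Shamanskii's reuse of one Jacobian for $q$ steps [16] gives order $q+1$, also under an error bound [8].

More is known at nondegenerate zeros of nonlinear systems. King [12] and Werner [17] evaluate the Jacobian at a predicted midpoint and reach order $1+\sqrt2$. With $q$ function values per Jacobian, this device gives the positive root of $\rho^2=(q+1)\rho+1$; cf. [18]. Jarratt's method [11], followed by one more step, has order six with two function values and two Jacobians [6].

Limits on the order go back to Kung and Traub [13] and Woźniakowski [19]. Colbrook [5] proved the Kung–Traub bound $2^{N-1}$ for scalar methods without memory that use $N$ evaluations. Castro Marín [4] proved its analogue for systems, the Cordero–Torregrosa conjecture, with a refinement for paired evaluations. The lower bound of Arjevani, Shamir, and Shiff [3] limits the order to two in high dimension when gradients and Hessians are taken at the same points. Separate gradient and Hessian budgets are studied in [20] for global complexity. To our knowledge, the optimal local order for a prescribed number of gradients per Hessian, evaluated at unrestricted points, has not been determined.

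### 1.2. Contributions

Define

$$
\rho_1:=\sqrt6,\qquad \rho_q:=\frac{q+2+\sqrt{q^2+4q-4}}2\quad(q\ge2).
$$

We construct landing methods that use $q$ gradients per Hessian and have order $\rho_q$ per Hessian under a local error bound (Theorem 4.1). We then prove that $\rho_q$ is optimal for every $q\ge1$ (Theorem 5.1). The bound allows unlimited memory, infeasible queries, and any ordering of the evaluations. The table compares orders per Hessian.

| Gradients per Hessian | SOL | Earlier, nondegenerate systems | Earlier, error bound | Here, error bound (optimal) |
|---|---|---|---|---|
| $1$ | $2$ | $\sqrt6$ | $2$ | $\sqrt6\approx2.449$ |
| $2$ | – | $3.303$ | $3$ | $2+\sqrt2\approx3.414$ |
| $3$ | – | $4.236$ | $4$ | $4.562$ |
| large $q$ | – | $q+1+O(1/q)$ | $q+1$ | $q+2-O(1/q)$ |

For $q=1$, the evaluation points are those of [6, 11]. What is new there is the landing form, the convergence to nonisolated solutions, and the optimality. This case needs a Lipschitz fourth derivative, and Remark 5.5 explains why a Lipschitz Hessian is not enough. For $q\ge2$, the smoothness assumed in [21] suffices, and the orders appear to be new even without constraints.

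Our measure counts derivative evaluations. The methods solve three linear problems per two Hessians when $q=1$, and $q+1$ per Hessian otherwise.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for induced operator norms. The symmetric and skew-symmetric parts of a matrix are denoted by $\operatorname{sym}$ and $\operatorname{skew}$. The symbols $\nabla f$ and $\nabla^2f$ refer to Euclidean derivatives. Pairs of numbers are compared componentwise.

### 1.4. Organization

Section 2 recalls SOL and states our assumption. Section 3 analyzes one landing step with approximate derivatives. Section 4 presents the methods and their convergence, and Section 5 proves optimality. Section 6 concludes.

## 2. The second-order landing method

For $X$ of full column rank, the level set $\{Y:Y^\top Y=X^\top X\}$ has tangent space $\mathrm T_X=\{T:\operatorname{sym}(X^\top T)=0\}$. The map

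$$
\mathcal P_X[Z]:=2\operatorname{skew}(ZX^\top)X
$$

takes values in $\mathrm T_X$. With $Q=(X^\top X)^{-1}$, direct multiplication gives

$$
\mathcal P_X\big[(I_n-\tfrac12XQX^\top)TQ\big]=T\qquad\text{for all }T\in\mathrm T_X.\tag{2.1}
$$

The tangent part of the landing field and the Newton–Schulz update are

$$
T_1(X):=\mathcal P_X[\nabla f(X)],\qquad N(X):=-\tfrac12X(X^\top X-I_p).
$$

For a matrix $G$ and a self-adjoint operator $H$, define the affine map

$$
\mathcal R(V):=\mathcal P_X[G]+2\operatorname{skew}\big(H[V]X^\top+GV^\top\big)X.\tag{2.2}
$$

SOL takes $G=\nabla f(X)$ and $H=\nabla^2f(X)$, solves $\mathcal R(T+N(X))=0$ for $T\in\mathrm T_X$, and moves to $X+T+N(X)$.

We measure progress by the residual

$$
\mathcal E(X):=\|T_1(X)\|+\|X^\top X-I_p\|.
$$

Its zero set $\mathcal S$ is the set of stationary points of (1.1).

**Assumption 2.1.** Near a point $X_\star\in\mathcal S$, the Hessian $\nabla^2f$ is Lipschitz, and there is $\kappa>0$ such that

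$$
\operatorname{dist}(Y,\mathcal S)\le\kappa\|T_1(Y)\|\qquad\text{for all }Y\in\mathrm{St}(p,n)\text{ near }X_\star.
$$

By the inverse function theorem, this error bound holds at every nondegenerate stationary point. It also holds at local minimizers that satisfy the Polyak–Łojasiewicz, quadratic growth, or Morse–Bott condition [15]. This includes PCA with a gap after the $p$th eigenvalue.

**Lemma 2.2.** *Under Assumption 2.1, for all $X\in\mathbb R^{n\times p}$ near $X_\star$,*

$$
\operatorname{dist}(X,\mathcal S)=O(\mathcal E(X)),\qquad \mathcal E(X)=O(\operatorname{dist}(X,\mathcal S)),\qquad \operatorname{skew}(\nabla f(X)X^\top)=O(\mathcal E(X)).
$$

*Proof.* The polar factor $Y$ of $X$ satisfies $\|X-Y\|\le\|X^\top X-I_p\|$. The error bound at $Y$ and the Lipschitz continuity of $T_1$ give the first estimate. At a stationary point, $\nabla f(X)=XS$ with $S$ symmetric. Thus $\mathcal E$ and $\operatorname{skew}(\nabla f(X)X^\top)$ both vanish on $\mathcal S$. They are locally Lipschitz, which gives the other two estimates. ∎

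## 3. The landing step with approximate derivatives

### 3.1. A regularized tangent component

We keep the normal component $N(X)$ and regularize the tangent equation in the manner of Levenberg and Marquardt. For $\tau>0$, let

$$
J(Z):=\|\mathcal R(\mathcal P_X[Z]+N(X))\|^2+\tau^2\|Z\|^2.
$$

Choose any $Z$ with

$$
J(Z)\le\min J+\tau^2\|\mathcal R(N(X))\|^2,\tag{3.1}
$$

and set

$$
\mathrm{SOL}(X;G,H,\tau):=X+\mathcal P_X[Z]+N(X).
$$

Condition (3.1) holds once the normal equations of $J$ have residual at most $\tau^2\|\mathcal R(N(X))\|$. Conjugate gradients therefore computes the step using only matrix products and actions of $H$.

### 3.2. The one-step estimate

The next proof adapts the comparison argument of Yamashita and Fukushima [22].

**Lemma 3.1.** *Under Assumption 2.1, there is a ball $\mathcal B$ around $X_\star$ with the following property. For each $C_0>0$ there are $C_1,\bar\tau>0$ such that, if $X\in\mathcal B$, $0<\delta\le\tau\le\bar\tau$, and*

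$$
\mathcal E(X)\le C_0\delta,\qquad\|G-\nabla f(X)\|\le C_0\tau\delta,\qquad\|H-\nabla^2f(X)\|\le C_0\tau,
$$

*then $X^+=\mathrm{SOL}(X;G,H,\tau)$ satisfies $\|X^+-X\|\le C_1\delta$ and $\mathcal E(X^+)\le C_1\tau\delta$.*

*Proof.* The derivative

$$
\mathrm DT_1(X)[V]=2\operatorname{skew}\big(\nabla^2f(X)[V]X^\top+\nabla f(X)V^\top\big)X+2\operatorname{skew}(\nabla f(X)X^\top)V
$$

is Lipschitz in $X$. By Lemma 2.2, its last term is $O(\delta\|V\|)$. Taylor's formula and the hypotheses give

$$
T_1(X+V)=\mathcal R(V)+O(\tau\delta)\qquad\text{whenever }V=O(\delta).\tag{3.2}
$$

Write $E=X^\top X-I_p$ and $N=N(X)$. Both are $O(\delta)$, and $2X^\top N=-E-E^2$.

Let $X+\bar V$ be a nearest point of $\mathcal S$, so that $\bar V=O(\delta)$. Its feasibility gives $2\operatorname{sym}(X^\top\bar V)=-E+O(\delta^2)$. Hence $S:=\operatorname{sym}(X^\top(\bar V-N))=O(\delta^2)$. The matrix $\bar V-N-XQS$ lies in $\mathrm T_X$, so by (2.1) it equals $\mathcal P_X[\bar Z]$ with $\bar Z=O(\delta)$. Since $T_1(X+\bar V)=0$, (3.2) yields

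$$
\mathcal R(\mathcal P_X[\bar Z]+N)=\mathcal R(\bar V)+O(\delta^2)=O(\tau\delta).
$$

Thus $\min J=O(\tau^2\delta^2)$. As $\mathcal R(N)=O(\delta)$, (3.1) implies $J(Z)=O(\tau^2\delta^2)$.

It follows that $V=\mathcal P_X[Z]+N$ satisfies $V=O(\delta)$ and $\mathcal R(V)=O(\tau\delta)$. By (3.2), $T_1(X^+)=O(\tau\delta)$. Finally,

$$
(X^+)^\top X^+-I_p=V^\top V-E^2=O(\delta^2).\qquad∎
$$

With exact derivatives and $\tau=\delta=\mathcal E(X)$, the lemma already gives a quadratic decrease of the residual without nondegeneracy. The higher orders come from its tolerance for errors in $G$ and $H$.

## 4. The multipoint second-order landing methods

### 4.1. The methods

Both methods stop if a residual they compute is zero. Each contains one landing step whose gradient is reconstructed from Hessians.

**Algorithm 1 ($q=1$).** Given $X_k$, let $\tau=\mathcal E(X_k)$, $G=\nabla f(X_k)$, and $H=\nabla^2f(X_k)$.

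1. Compute $Y=\mathrm{SOL}(X_k;G,H,\tau)$ and $D=Y-X_k$.
2. Evaluate $H'=\nabla^2f(X_k+\frac23D)$. Set $\widehat G=G+\frac14(H+3H')[D]$ and $\widehat H=\frac12(3H'-H)$.
3. Compute $Y'=\mathrm{SOL}(Y;\widehat G,\widehat H,\tau^2)$.
4. Set $X_{k+1}=\mathrm{SOL}(Y';\nabla f(Y'),\widehat H,\tau^2)$.

One cycle uses two gradients and two Hessians, as do two iterations of SOL.

**Algorithm 2 ($q\ge2$).** Start with $Z_0=X_0$ and $H_0=\nabla^2f(Z_0)$. Given $X_k,Z_k,H_k$, let $\tau_k=\|X_k-Z_k\|+\mathcal E(X_k)$ and $Y_0=X_k$.

1. For $i=0,\dots,q-1$, compute $Y_{i+1}=\mathrm{SOL}(Y_i;\nabla f(Y_i),H_k,\tau_k)$.
2. Set $Z_{k+1}=Y_q$ and evaluate $H_{k+1}=\nabla^2f(Y_q)$.
3. Set $\widehat G=\nabla f(Y_{q-1})+H_{k+1}[Y_q-Y_{q-1}]$.
4. Set $X_{k+1}=\mathrm{SOL}\big(Y_q;\widehat G,H_{k+1},\mathcal E(Y_{q-1})/\tau_k\big)$.

One cycle uses $q$ gradients and one Hessian. The new Hessian is used first to extract more accuracy from the last gradient, and then throughout the next cycle.

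### 4.2. Local convergence

**Theorem 4.1 (order $\rho_q$).** *Suppose Assumption 2.1 holds. If $q=1$, suppose also that $\mathrm D^4f$ is Lipschitz near $X_\star$. There is $C>0$ such that, for every $X_0\in\mathbb R^{n\times p}$ sufficiently close to $X_\star$, the method either stops at a stationary point or converges to some $X_\infty\in\mathcal S$ near $X_\star$, at the following rate.*

*(i) For Algorithm 1, $\ \|X_{k+1}-X_\infty\|\le C\|X_k-X_\infty\|^6$.*

*(ii) For Algorithm 2, $\ \|X_k-X_\infty\|\le(C\|X_0-X_\star\|)^{\rho_q^k}$.*

*The constants depend on $f$ only through $\kappa$, the neighborhood in Assumption 2.1, and bounds on the derivatives and their Lipschitz constants. If $X_\star$ is nondegenerate, then $X_\infty=X_\star$.*

*Proof.* Write $\mathcal E_k=\mathcal E(X_k)$.

(i) Let $X_k$ be close to $X_\star$ and $\tau=\mathcal E_k$. Lemma 3.1 gives $D=O(\tau)$ and $\mathcal E(Y)=O(\tau^2)$.

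On $[0,1]$, the function $M(t)=\nabla^2f(X_k+tD)$ is a quadratic polynomial up to $O(\tau^3)$, and an affine function up to $O(\tau^2)$. The rule $\frac14M(0)+\frac34M(\frac23)$ integrates quadratics exactly. Moreover, $\frac32M(\frac23)-\frac12M(0)=M(1)$ for affine $M$. Therefore

$$
\widehat G=\nabla f(Y)+O(\tau^4),\qquad\widehat H=\nabla^2f(Y)+O(\tau^2).
$$

Lemma 3.1, with $(\tau^2,\tau^2)$ in place of $(\delta,\tau)$, gives $Y'-Y=O(\tau^2)$ and $\mathcal E(Y')=O(\tau^4)$. In particular, $\widehat H=\nabla^2f(Y')+O(\tau^2)$. A third application, with $(\tau^4,\tau^2)$, gives

$$
\mathcal E_{k+1}=O(\mathcal E_k^6),\qquad X_{k+1}-X_k=O(\mathcal E_k).
$$

For $X_0$ close enough to $X_\star$, induction shows that the residual at least halves in each cycle and that all points stay within $O(\mathcal E_0)$ of $X_0$. Thus $X_k\to X_\infty\in\mathcal S$ and $\|X_k-X_\infty\|=O(\mathcal E_k)$. Since also $\mathcal E_k=O(\|X_k-X_\infty\|)$, (i) follows.

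(ii) Let $X_k$ be close to $X_\star$ and let $\tau_k$ be small. Induction on $i$, using Lemma 3.1 with $\delta=\mathcal E(Y_i)\le\tau_k$, gives

$$
H_k-\nabla^2f(Y_i)=O(\tau_k),\qquad Y_{i+1}-Y_i=O(\mathcal E(Y_i)),\qquad\mathcal E(Y_{i+1})=O(\tau_k\mathcal E(Y_i)).
$$

Put $\zeta=\mathcal E(Y_{q-1})=O(\mathcal E_k\tau_k^{q-1})$. Then $\mathcal E(Y_q)=O(\zeta\tau_k)$ and $\widehat G=\nabla f(Y_q)+O(\zeta^2)$.

Since $q\ge2$, the number $\zeta/\tau_k$ is small. Lemma 3.1 with $(\delta,\tau)=(\zeta\tau_k,\zeta/\tau_k)$ yields $X_{k+1}-Y_q=O(\zeta\tau_k)$ and $\mathcal E_{k+1}=O(\zeta^2)$. As $\zeta\le\tau_k$, there is $c\ge1$ with

$$
\mathcal E_{k+1}\le c\,\mathcal E_k^2\tau_k^{2q-2},\qquad\tau_{k+1}\le c\,\mathcal E_k\tau_k^q,\qquad\|X_{k+1}-X_k\|\le c\,\mathcal E_k.
$$

Let $\rho=\rho_q$ and $\beta=1/(\rho-q)\in(0,1)$. The identity $\rho^2-(q+2)\rho+2=0$ gives

$$
2+(2q-2)\beta=\rho,\qquad1+q\beta=\rho\beta.
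$$

Put $\xi=c\,\mathcal E_0=c\,\tau_0$. For small $\xi$, induction yields $c\,\mathcal E_k\le\xi^{\rho^k}$ and $c\,\tau_k\le\xi^{\beta\rho^k}$, and all points stay within $O(\xi)$ of $X_0$. Summing the steps gives convergence and $\|X_k-X_\infty\|\le2\xi^{\rho^k}$. Since $\xi=O(\|X_0-X_\star\|)$, (ii) follows. ∎

## 5. Optimality of the orders

Fix $X_0\in\mathrm{St}(p,n)$. A *deterministic method* repeatedly chooses a point of $\mathbb R^{n\times p}$ and requests either the gradient or the Hessian there. It also receives the function value. At the end it outputs a matrix $\widehat X$. Its choices may be arbitrary functions of all earlier answers.

Let $d=np-p(p+1)/2$ be the dimension of the manifold. Let $\pi(X)\in\mathbb R^d$ be the orthogonal projection of $X-X_0$ onto $\mathrm T_{X_0}$, written in an orthonormal basis.

**Theorem 5.1 (optimality).** *Let $q,h\ge1$ be integers with $d\ge2(q+1)h+2$. Let $\omega>\rho_q^h$ and $\eta>0$. For all sufficiently small $\epsilon>0$ and every deterministic method using at most $qh$ gradients and $h$ Hessians, there is a polynomial $\varphi$ on $\mathbb R^d$ such that:*

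*(i) its degree is bounded in terms of $q$ and $h$, and all coefficients of $\varphi-\frac12\|\cdot\|^2$ have modulus at most $\eta$;*

*(ii) problem (1.1) with $f=\varphi\circ\pi$ has a nondegenerate local minimizer $X_\star$ with*

$$
\|X_0-X_\star\|\le\epsilon\qquad\text{and}\qquad\|\widehat X-X_\star\|\ge\epsilon^\omega.
$$

For small $\eta$, the hypotheses of Theorem 4.1 hold uniformly over these objectives. Hence the best error exponent obtainable from $2k$ gradients and $2k$ Hessians is exactly $6^k$, whereas the theorem in [21] gives $4^k$. For $q\ge2$, Algorithm 2 reaches the exponent $\rho_q^h$ with $qh$ gradients and $h+1$ Hessians, so it is optimal up to one Hessian evaluation.

The proof combines two classical ideas: perturbations that leave all answers unchanged [19], and hidden directions orthogonal to all queries [14]. Its main part tracks how large such perturbations can be.

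### 5.1. Invisible perturbations

Suppose the theorem fails along a sequence $\epsilon\to0$, with one method for each $\epsilon$. A query to $f$ at $X$ is answered by a query to $\varphi$ at $\pi(X)$, so we work in $\mathbb R^d$.

All objects below depend on $\epsilon$. We pass to subsequences finitely many times, so that the order of the query types is fixed and each scalar under consideration has a limit in $[-\infty,\infty]$. The notation $t\not\to c$ means that the limit differs from $c$.

We start from $\varphi=\frac12\|x\|^2$ and modify it before each answer. At every stage, $\varphi-\frac12\|x\|^2$ is a polynomial of bounded degree in finitely many orthonormal coordinates $\langle u_i,x\rangle$, and its coefficients tend to zero. Thus $\varphi$ is $\frac12$-strongly convex on the unit ball. Its minimizer $x_\star$ there tends to zero and lies in the span of the $u_i$.

A *probe* is a polynomial $P$ of bounded degree in these coordinates with $P(x_\star)\to1$. It has *cost* $w$ if its coefficients are at most $\epsilon^{-w-o(1)}$ in modulus. Costs are upper bounds and may be raised. They add under multiplication. With respect to the queries made so far, a probe is

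- *null* if it vanishes at all query points;
- *H-null* if it vanishes at all Hessian points;
- *invisible* if it vanishes at all gradient points and its gradient vanishes at all Hessian points.

The product of a null probe and an H-null probe is invisible.

**Lemma 5.2 (a new coordinate).** *Let $\Phi$ be an invisible probe of cost $w\ge1$, and let $z$ be the next query point or the output. One can modify $\varphi$ so that:*

*(i) all earlier answers remain valid;*

*(ii) $x_\star$ moves by $o(\epsilon)$, and any finitely many prescribed probes of cost $w$ remain probes;*

*(iii) there is a null probe $\langle u,x\rangle/\sigma$ that also vanishes at $z$, where $\|u\|=1$ and $\sigma=\epsilon^{w+o(1)}$.*

*Proof.* Choose $u$ orthogonal to the previous $u_i$, the previous query points, and $z$. The bound on $d$ permits this. Let $M$ be the largest of $\epsilon^{-w}$ and the moduli of the coefficients of $\Phi$ and of the prescribed probes. Put $\sigma=1/(M\log(1/\epsilon))$ and replace $\varphi$ by

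$$
\varphi(x)-\sigma\langle u,x\rangle\Phi(x).
$$

On $u^\perp$, the added term has value zero, gradient $-\sigma\Phi u$, and Hessian $-\sigma(u\nabla\Phi^\top+\nabla\Phi\,u^\top)$. This proves (i).

The new gradient at the old minimizer is $O(\sigma)$, so the minimizer moves by $O(\sigma)$. Since $\sigma M\to0$, (ii) follows. Stationarity in the direction $u$ reads $\langle u,x_\star\rangle=\sigma\Phi(x_\star)$, which gives (iii). ∎

A *pair of cost $(a,b)$* consists of an invisible probe $\Phi$ of cost $a$ and an H-null probe $L$ of cost $b$, with $a\ge\max\{1,b\}$. Unless stated otherwise, we apply Lemma 5.2 at each query to the invisible probe of the current pair.

Define $\gamma,\nu>1$ by

$$
\begin{aligned}
&\gamma=\frac{2+\sqrt2}{\sqrt6}\approx1.3938,\quad\nu=\frac{\sqrt6}{\gamma}\approx1.7574&&\text{if }q\le2,\\
&\gamma=e^{1/\Delta},\quad\nu=\rho_q\gamma^{-q},\quad\Delta=\sqrt{q^2+4q-4}&&\text{if }q\ge3.
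\end{aligned}
$$

In all cases, $\gamma^q\nu=\rho_q$.

**Proposition 5.3.** *The queries can be answered so that, after any $m'$ gradient queries and $h'$ Hessian queries, there is a pair of cost $(a,b)$ with $a\le R:=\gamma^{m'}\nu^{h'}$.*

Sections 5.2–5.4 prove this proposition.

### 5.2. A gradient followed by Hessians

Initially $\Phi=L=1$ is a pair of cost $(1,0)$. If Hessians are queried before the first gradient, then $\Phi=1$ and the newest coordinate form a pair of cost $(1,1)$ in which $L$ is null.

Divide the remaining queries into blocks. A block consists of a gradient point $x$ followed by Hessian points $y_1,y_2,\dots$. *Stage $j$* is the moment after its $j$th Hessian query. We construct a pair at every stage, so we never need to know where a block ends.

Let $(\Phi,L)$ be the pair before the block, of cost $(a,b)$. Let $U$ be the new coordinate at $x$, of cost $a$, and let $V_j$ be the new coordinate at $y_j$. Every use of Lemma 5.2 in the block has $w\ge a$, so $\Phi$, $L$, and $U$ remain probes. Both $L$ and $U$ vanish at Hessian points preceding the block, and $U$ vanishes at all gradient points.

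At stage $0$, take $(UL,L)$, of cost $(a+b,b)$.

Put $r_i=L(y_i)$ and $t_i=U(y_i)$. Call $y_i$ *near* if $r_i\to1$, and *far* otherwise. Define

$$
K_i=\frac{L-r_i}{1-r_i}\quad(y_i\text{ far}),\qquad M_i=\frac{r_iU-t_iL}{r_i-t_i}\quad(y_i\text{ near},\ t_i\not\to1).
$$

These are probes of costs $b$ and $a$, respectively, and both vanish at $y_i$. In addition, $M_i$ vanishes at the Hessian points preceding the block. Finally, let $\ell_i(z)=(z-t_i)/(1+|t_i|)$. It converges to a nonzero polynomial, even if $|t_i|\to\infty$.

**Lemma 5.4.** *At stage $j$, let $\psi$ be a polynomial of bounded degree and bounded coefficients with $\psi(0)=0$, $\psi(1)\not\to0$, and $\psi'(t_i)=0$ for $i\le j$. If $\psi'(0)=0$, there is an invisible probe of cost $a\deg\psi$.*

*In general, let $\Pi$ be a polynomial of cost $w$ that equals $1$ at the Hessian points preceding the block, vanishes at $y_1,\dots,y_j$, and satisfies $\Pi(x_\star)\to0$. Then there is an invisible probe of cost $\max\{a\deg\psi,\ a+2w\}$.*

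*Proof.* Take

$$
\big(\psi(U)-\psi'(0)\,U\Pi^2\big)/\psi(1),
$$

omitting the second term if $\psi'(0)=0$. Its value at $x_\star$ tends to $1$, and it vanishes wherever $U=0$. At a Hessian point preceding the block, the numerator has gradient $\psi'(0)(1-\Pi^2)\nabla U=0$. At $y_i$, both terms have zero gradient. ∎

At stage $1$, $V_1$ has cost $a+b$, and there are three cases.

**(a)** *$y_1$ is near and $t_1\not\to\frac12$.* Apply Lemma 5.4 with $\psi'=\ell_1$ and $\Pi=1-L/r_1$. Together with the null probe $V_1$, this gives a pair of cost $(\max\{2a,a+2b\},\ a+b)$.

**(b)** *$y_1$ is near and $t_1\to\frac12$.* The pair $(V_1M_1,M_1)$ has cost $(2a+b,\ a)$.

**(c)** *$y_1$ is far.* The pair $(V_1LK_1,LK_1)$ has cost $(a+3b,\ 2b)$.

### 5.3. Proof of Proposition 5.3 for $q\ge3$

We maintain

$$
W(a,b):=b\,\gamma^{a/b}\le eR/\Delta.\tag{5.1}
$$

Since $e^z\ge ez$, this implies $a\le R$.

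We need three elementary facts. First, $\nu>2.2$. Indeed, $\nu\approx2.2035$ for $q=3$, $\nu\approx2.65$ for $q=4$, and $\nu>\rho_q/e>6/e$ for $q\ge5$.

Second, $\lambda+2/\lambda-2$ is a convex function of $\log\lambda$, with value $q$ and slope $\Delta$ at $\lambda=\rho_q$. Its tangent there gives

$$
\lambda\le\nu\,\gamma^{\lambda+2/\lambda-2}\qquad(\lambda>0).\tag{5.2}
$$

Third,

$$
\lambda\le\nu\,\gamma^{\lambda-1/\lambda-1}\qquad(\lambda\ge1).\tag{5.3}
$$

For $\lambda\ge3$ this follows from (5.2). It extends to $[1,3]$ because $\lambda\gamma^{1/\lambda-\lambda}$ increases there, as $\lambda+1/\lambda<\sqrt{17}\le\Delta$.

The initial cost, raised to $(1,1/\Delta)$, satisfies (5.1). By (5.3) with $\lambda=\Delta$, so does $(1,1)$ once $R\ge\nu$. It remains to show that, at stage $j$ of a block, $W$ has grown by a factor at most $\gamma\nu^j$.

Let $t=a/b\ge1$. At stage $0$ the factor is $\gamma$. At stage $1$ the factors are as follows.

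| Case | Factor | Reason it is at most $\gamma\nu$ |
|---|---|---|
| (a), $t\ge2$ | $\lambda\gamma^{3-\lambda-2/\lambda}$ with $\lambda=t+1$ | (5.2) |
| (a), $t<2$ | $\lambda\gamma^{2-\lambda+1/\lambda}$ with $\lambda=t+1$ | (5.3) |
| (b) | $t\gamma^{2-t+1/t}$ | (5.3) |
| (c) | $2\gamma^{(3-t)/2}$ | $\nu>2$ |

In each case the invisible probe has cost at most $b\mu$, where $\mu=\max\{2t+1,t+3\}$.

At stage $j\ge2$, use $(V_j^2,V_j)$, of cost $2^{j-2}b\mu\,(2,1)$. The factor is $2^{j-2}\mu\gamma^{2-t}$, so it suffices to prove $\mu\le\nu^2\gamma^{t-1}$.

If $t\le1.8$, then $\mu\le4.8<\nu^2$. Otherwise write $t=\lambda-1/\lambda$ with $\lambda>2.2$. Then

$$
2t+1=2\lambda+1-2/\lambda\le\tfrac{17}8\lambda,\qquad t+3=\lambda+3-1/\lambda\le2.2\lambda.
$$

By (5.3), $\mu\le\nu\lambda\le\nu^2\gamma^{t-1}$. ∎

### 5.4. Proof of Proposition 5.3 for $q\le2$

Call a pair *good* if its cost, divided by the current $R$, satisfies one of the following conditions:

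$$
\begin{aligned}
\text{(I)}\quad&a\le1,\quad a+(\sqrt2-1)b\le2/\sqrt3,\quad a+b\le\gamma,\quad b\le\gamma/3;\\
\text{(II)}\quad&a\le\sqrt{2/3},\quad a+\sqrt2\,b\le2\gamma/\sqrt3,\quad b\le1/\nu,\quad\text{and }L\text{ is null}.
\end{aligned}
$$

We show that there is always a good pair. The initial cost $(1,0)$ satisfies (I), and $(1,1)$ satisfies (II) once $R\ge\nu$.

Consider a block that starts with a good pair. Measure all exponents of $\epsilon$ in units of the value of $R$ before the block. At stage $j$, the budget is then $R_j=\gamma\nu^j$. Either (I) or (II) implies

$$
\begin{gathered}
a\le1,\qquad a+b\le\gamma,\qquad b\le1/\nu<0.57,\\
a+(\sqrt2-1)b\le2/\sqrt3,\qquad a+\sqrt2\,b\le2\gamma/\sqrt3,\qquad a+2b\le\gamma^2<2.
\end{gathered}\tag{5.4}
$$

The last inequality follows from $2\gamma/\sqrt3+(2-\sqrt2)/\nu=\gamma^2$.

By substitution, each of the following gives a good pair at stage $j\ge1$:

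- **(A)** a pair of cost at most $\nu^{j-1}(1+\sqrt2,1)$, by (I);
- **(B)** a pair of cost at most $\nu^{j-2}(4,2)$, by (I);
- **(C)** an invisible probe of cost $\sqrt2R_{j-1}$, paired with $V_j$ of cost $R_{j-1}$, by (II).

**Stage 0.** By (5.4), the cost $(a+b,b)/\gamma$ satisfies (I).

**Stage 1.** In case (a) with $a\ge2b$, condition (II) follows from (5.4) and

$$
2a+\sqrt2(a+b)=\sqrt6\,\gamma\,\big(a+(\sqrt2-1)b\big).
$$

In case (a) with $a<2b$, (C) applies because $a+2b\le\gamma^2<\sqrt2\gamma$. In case (b), the cost is at most $(1+\gamma,1)$, so (A) applies. In case (c), if the starting pair satisfies (I), the cost is at most $(5\gamma/3,2\gamma/3)$, and (A) applies again.

It remains to treat a far point $y_1$ when the starting pair satisfies (II). Here we choose $V_1$ differently. Put $\bar a=\sqrt{2/3}$ and $\bar b=1/\nu$, so that $\bar b\le\bar a\le\frac32\bar b$. Let $l=L(x)$, and define $\theta\in[0,\infty]$ by

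$$
\Lambda:=\max\{1,|l|\}=\epsilon^{-\theta+o(1)}.
$$

At stage $0$ there is an invisible probe of cost $c=\max\{2\bar b,\,2\bar a-2\theta\}$:

- If $l$ is bounded, take $UL$.
- If $|l|\to\infty$ and $\Phi(x)/l^2\not\to1$, take $(\Phi(x)L^2-l^2\Phi)/(\Phi(x)-l^2)$. This uses that $L$ was null before the block.
- If $|l|\to\infty$ and $\Phi(x)/l^2\to1$, take $\Phi-\Phi^2/\Phi(x)$.

Create $V_1$ from this probe. If $\theta\ge\bar a-\bar b$, then $(V_1^2,V_1)$ has cost $(4\bar b,2\bar b)$, and (B) applies.

Now let $\theta<\bar a-\bar b$, which implies $\bar a+\theta\le2\bar b$. Choose a unit vector $(\alpha,\beta)$ with $\alpha t_1=\beta r_1$, and set $D=\alpha U-\beta L$. Then $D(x)=-\beta l$, and $D$ vanishes at every other query point. Below, $x_\star$ is the minimizer after the creation of $V_1$.

If $\Lambda D(x_\star)\to0$, then $|\beta|\to1/\sqrt2$. Since $K_1(x)=O(\Lambda)$, the polynomial

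$$
P=LK_1+K_1(x)D/\beta
$$

is a null probe of cost $2\bar b$. The pair $(P^2,P)$ satisfies (B).

Otherwise, $P=D/D(x_\star)$ is an H-null probe of cost $\bar a+\theta$, and $(V_1P,P)$ has cost $(3\bar a-\theta,\bar a+\theta)$. This point lies on the segment between

$$
(3\bar a,\bar a)=\sqrt6\,(1,\tfrac13)\qquad\text{and}\qquad(2\bar a+\bar b,\,2\bar a-\bar b)\le(4\bar b,2\bar b).
$$

After division by $R_1=\sqrt6$, both endpoints satisfy (I). By convexity, so does the whole segment.

**Stage 2.** The coordinate $V_2$ has cost at most $\sqrt6<\sqrt2\nu$. Hence any H-null probe $P$ of cost at most $\nu$ gives a pair $(V_2P,P)$ satisfying (A). Note that $a+b\le\nu$ and $3b\le\nu$. The threshold in (C) is $\sqrt{12}>3.46$.

*After case (a).* The coordinate $V_2$ has cost at most $2$, so $(V_2^2,V_2)$ satisfies (B).

*After case (b).* If $y_2$ is far, take $P=M_1K_2$, of cost $a+b$. If $y_2$ is near, apply Lemma 5.4 with $\Pi=(1-L/r_1)(1-L/r_2)$ as follows.

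- If $t_2$ is bounded, take $\psi'=(z-t_1)(z-t_2)$. Then $\psi(1)\to\frac1{12}$. The cost is $\max\{3a,a+4b\}<3.11$, so (C) applies.
- If $|t_2|\to\infty$, take $\psi'=\ell_1^2\ell_2$. The cost is at most $4$. Pair this probe with $M_1(1-U/t_2)$, of cost at most $2$, and use (B).

*After a far point $y_1$.*

- If $y_2$ is far, take $P=LK_1K_2$, of cost $3b$.
- If $y_2$ is near and $t_2\not\to1$, take $P=K_1M_2$, of cost $a+b$.
- If $(r_2,t_2)\to(1,1)$, regard $F=ULK_1^2$ as a polynomial in $(L,U)$. Let $A$ be the affine function of $(L,U)$ with value $1$ and gradient $-\nabla F/F$ at $(r_2,t_2)$. Its coefficients are bounded. Then $FA$ is an invisible probe of cost $2a+3b<3.36$, so (C) applies.

**Stage 3.** Suppose first that no $i\le3$ has $(r_i,t_i)\to(1,1)$. Multiply the probes $K_i$ for the far points and $M_i$ for the near points. If all three points are far, multiply by $L$ as well. The result $P$ is H-null and has cost $\max\{3a,4b\}\le3$. The pair $(V_3P,P)$ satisfies (A), because

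$$
(R_2+3,\ 3)\le(7.31,\ 3)\le\nu^2(1+\sqrt2,\ 1).
$$

Otherwise, relabel the three points so that $(r_1,t_1)\to(1,1)$, and apply Lemma 5.4.

- If one of $t_2,t_3$ tends to zero, say $t_2$, take $\psi'=z\,\ell_1\ell_2\ell_3^2$.
- If neither does, take $\psi'=\ell_1\ell_2^2\ell_3^2$ and $\Pi=(1-L/r_1)(1-U/t_2)(1-U/t_3)$.

In both cases the limit of $\psi'$ is nonzero and does not change sign on $[0,1]$, so $\psi(1)\not\to0$. The cost is at most $\max\{6a,5a+2b\}\le6<\sqrt2R_2$, and (C) applies.

**Stages $j\ge4$.** Take $\psi'=z\prod_{i\le j}\ell_i^2$. The cost is at most

$$
2j+2\le10\,\nu^{j-4}<\sqrt2R_{j-1},
$$

so (C) applies. ∎

### 5.5. Proof of Theorem 5.1

When the method stops, Proposition 5.3 provides an invisible probe of cost $a\le\gamma^{qh}\nu^h=\rho_q^h$. Apply Lemma 5.2 once more, with $z=\pi(\widehat X)$. For small $\epsilon$,

$$
\|\pi(\widehat X)-x_\star\|\ge|\langle u,x_\star\rangle|=\epsilon^{a+o(1)}\ge\epsilon^\omega,\qquad\|x_\star\|=o(\epsilon).
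$$

The final $\varphi$ agrees with every answer given, so the method outputs $\widehat X$ when run on $f=\varphi\circ\pi$. Each query increases the largest degree by a factor bounded in terms of $h$, and the added coefficients tend to zero. This gives (i).

The restriction of $\pi$ to $\mathrm{St}(p,n)$ is a chart around $X_0$, and $f$ equals $\varphi$ in this chart. Hence $x_\star$ corresponds to a nondegenerate local minimizer $X_\star$ with $\|X_\star-X_0\|=o(\epsilon)$. Since $\pi$ is nonexpansive, $\|\widehat X-X_\star\|\ge\epsilon^\omega$. This gives (ii) and contradicts the choice of the sequence. ∎

**Remark 5.5 (smoothness for $q=1$).** If only the Lipschitz constant of the Hessian is controlled, a method that reads only derivatives cannot exceed order two per gradient. The argument is of a classical kind [14].

Take $\varphi=\phi(x_1)+\frac12\sum_{i>1}x_i^2$, and identify points with their first coordinates. Start from $\phi'(z)=z\pm\epsilon/4$, with the sign that puts its zero at least $\epsilon/4$ from the first gradient point.

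Suppose all gradient points so far are at least $r$ from the zero. Among $h+1$ equal pieces of $[r/2,r]$, one has no distance from the zero to a Hessian point in its interior. Hence there is a cutoff $\chi$, equal to $1$ within $r/2$ of the zero and to $0$ beyond $r$, with $\chi'=0$ at all Hessian points and $\chi^{(i)}=O(r^{-i})$.

For a small constant $c$, adding $\pm cr^2\chi$ to $\phi'$ preserves all answers and changes $\phi'''$ by $O(c)$. One sign moves the zero by an amount of order $r^2$ away from the next gradient point or the output. After $m$ gradients, the error is therefore at least a constant times $\epsilon^{2^m}$.

## 6. Conclusions and perspectives

With $q$ gradients per Hessian, the optimal local order in high dimension is $\sqrt6$ for $q=1$ and $(q+2+\sqrt{q^2+4q-4})/2$ for $q\ge2$. Landing steps with a single Newton–Schulz correction attain these orders, including at nonisolated solutions that satisfy an error bound. Thus neither a retraction nor nondegeneracy improves the worst-case order.

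The results are local and count derivative evaluations; we have not studied running times. The lower bound concerns deterministic methods whose number of evaluations is below about half the dimension. Randomized methods, longer horizons in a fixed dimension, and globalization remain to be examined.
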